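\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Sob}{\mathcal{W}^{r,2}([0,1])}

\title{An elementary proof of the optimal rates for robust location estimation from discretely sampled functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M-type smoothing splines estimate the location of discretely sampled functional data at the minimax rate, as Kalogridis and Van Aelst showed for common and for independent designs. Their proofs, and those of later extensions, depend on reproducing kernels and empirical process theory. We give one short proof for both designs that uses neither. The monotonicity of the score function reduces the problem to a sum of scalar problems, and these are settled by a single variance calculation and Markov's inequality. The theorems are obtained in full, and under weaker conditions on the penalty parameter.
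\end{abstract}

\section{Introduction}

Functional data are usually recorded with noise at finitely many points, so the accuracy of a location estimator depends both on the number of curves and on the number of measurements per curve. \citet{Cai:2011} determined the minimax rates for the mean function and showed that least-squares smoothing splines attain them. \citet{KVA}, henceforth KV, proved that the same rates hold for a large class of convex losses, including the Huber, quantile and expectile losses, with arbitrary dependence within each curve. Their theory was carried over to penalized splines by \citet{K:2025} and to multidimensional domains by \citet{KNC:2026}.

A general loss gives no closed form for the estimator, and all three of these papers turn to reproducing kernels and empirical processes. In KV the objective function is linearized and the centred remainder is shown to be uniformly negligible over a Sobolev ball. This takes the metric entropy of that ball, a bracketing maximal inequality for the common design, and two further chaining results for the independent design. An eigenfunction expansion of the kernel and error bounds for spline interpolation are also needed. For regression with independent observations, \citet{K:2026} treats the remainder by symmetrization and contraction instead, but that setting does not include repeated measurements.

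We show that no uniform approximation of the remainder is needed. By convexity, the remainder at an observation is nonnegative and can only decrease when the estimation error at that point is moved towards zero. We may therefore cut $[0,1]$ into short cells and replace the estimation error on each cell by its value of least modulus. One real parameter per cell is left. The remainder is an integral with this parameter as its endpoint, so a pointwise bound on the integrand deals with all values of the parameter at once. Apart from calculus, the resulting proof uses only the Schwarz inequality, the variance of a sum of independent variables and Markov's inequality.

Several ingredients are borrowed. The split into a linear term and an integrated score increment is used by KV and is familiar from \citet{Knight:1998} for the absolute loss. Localization by convexity is classical, see \citep{HP:1993, vdG:2002} and, in the present context, \citep[Lemma 2]{K:2025}. That the remainder only has to be bounded from below is the theme of \citet{Mendelson:2018}, and offsetting fluctuations by a quadratic term is central to \citet{Liang:2015}. What we add is the cellwise reduction and the pointwise bound, displays \eqref{eq:reduce} and \eqref{eq:pointwise} below, which together take the place of the empirical process arguments.

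\section{M-type smoothing spline estimators}

Fix an integer $r \geq 1$ and let $\Sob$ be the space of functions $f$ such that $f, \ldots, f^{(r-1)}$ are absolutely continuous and $f^{(r)} \in \mathcal{L}^2([0,1])$. We observe
\begin{equation*}
Y_{ij} = \mu(T_{ij}) + \epsilon_{ij}, \qquad \epsilon_{ij} = \epsilon_i(T_{ij}), \qquad (j = 1, \ldots, m_i;\ i = 1, \ldots, n),
\end{equation*}
where $\mu \in \Sob$ is the location function. The process $\epsilon_i$ contains both the deviation of the $i$th curve from $\mu$ and the measurement error. The $m_i$ are deterministic, with harmonic mean $m = n/\sum_{i=1}^n m_i^{-1}$. For a loss $\rho$ and a penalty parameter $\lambda>0$, an M-type smoothing spline estimator $\widehat{\mu}_n$ is any minimizer over $\Sob$ of
\begin{equation*}
L_n(f) = \frac{1}{n} \sum_{i=1}^n \frac{1}{m_i} \sum_{j=1}^{m_i} \rho\left(Y_{ij} - f(T_{ij})\right) + \lambda \|f^{(r)}\|_2^2.
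\end{equation*}
Both $\lambda$ and the $m_i$ may depend on $n$. The only property of $\widehat{\mu}_n$ that we use is $L_n(\widehat{\mu}_n) \leq L_n(\mu)$.

\section{Asymptotic properties}

As in KV, the error is measured by $\|g\|_{r,\lambda}^2 = \|g\|_2^2 + \lambda \|g^{(r)}\|_2^2$. We need two textbook inequalities, see \citep[Chapter 5]{Adams:2003} or \citep[Chapter 13]{Eg:2009}. Their short proofs are included in the appendix.

\begin{prop}
\label{prop}
There is a constant $A$, depending only on $r$, such that for all $g \in \Sob$, $b \in (0,1]$ and $s \in \{0, \ldots, r\}$,
\begin{itemize}
\item[(a)] $b^{2s} \|g^{(s)}\|_2^2 \leq A \left( \|g\|_2^2 + b^{2r} \|g^{(r)}\|_2^2 \right)$,
\item[(b)] $b \|g\|_{\infty}^2 \leq A \left( \|g\|_2^2 + b^{2r} \|g^{(r)}\|_2^2 \right)$.
\end{itemize}
\end{prop}

Let $\nu$ denote the design measure. It puts mass $1/m$ at each grid point in the common design and is Lebesgue measure on $[0,1]$ in the independent design. Three assumptions are shared by the two designs.

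\begin{itemize}
\item[(C1)] The loss $\rho: \mathbb{R} \to \mathbb{R}$ is convex, and $\psi$ is a nondecreasing version of its derivative.
\item[(C2)] The $\epsilon_i$ are independent and identically distributed, jointly measurable processes.
\item[(C3)] There are constants $\delta, \kappa, M > 0$, not depending on $n$, such that
\begin{equation*}
\int \E\{|\psi(\epsilon_1(t))|^2\}\, d\nu(t) \leq M
\end{equation*}
and, whenever $0 < |u| \leq \kappa$, for $\nu$-almost every $t$,
\begin{gather*}
\E\{\psi(\epsilon_1(t))\} = 0, \qquad u^{-1}\E\{\psi(\epsilon_1(t)+u)\} \geq \delta, \\
\E\{|\psi(\epsilon_1(t)+u) - \psi(\epsilon_1(t))|^2\} \leq M|u|.
\end{gather*}
\end{itemize}

Assumptions (C1) and (C2) are (A1) and (A2) of KV, whose numbering we quote from the arXiv version. We check below that their other assumptions imply (C3). Their condition (A3), a uniform bound on the local increments of $\psi$, is not used. In both designs KV require
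\begin{equation}
\label{eq:KV}
\lambda \to 0 \quad \text{and} \quad n \lambda^{1/2 + 1/r - 1/(8r^2)} \to \infty.
\end{equation}
The exponent exceeds $1/r$, so \eqref{eq:KV} implies $n\lambda^{1/r} \to \infty$ and hence $n \lambda^{1/(2r)} \to \infty$.

\subsection{Common design}

In the common design all curves are observed on one grid.

\begin{itemize}
\item[(C4)] We have $m_i = m$ and $T_{ij} = T_j$, where $0 = T_0 < T_1 < \ldots < T_m < T_{m+1} = 1$ are deterministic and $\max_{0 \leq j \leq m} (T_{j+1} - T_j) \leq c/m$ for a constant $c$.
\end{itemize}

This is (A6) of KV. Their (A4) is the last inequality of (C3). Their (A5) states that the $\psi(\epsilon_{1j})$ are centred with uniformly bounded second moments, and that $\E\{\psi(\epsilon_{1j}+u)\} = \delta_j u + o(u)$ uniformly in $j$, with the $\delta_j$ bounded away from zero and infinity. Thus (C3) holds with $2\delta = \inf_j \delta_j$ and $\kappa$ small. Here and below, as in the proofs of KV, the bounds in the assumptions are understood to be uniform in $n$. Since KV also assume a positive lower bound on $\liminf m\lambda^{1/(2r)}$, the following result contains their Theorem 1.

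\begin{theorem}
\label{thm1}
Suppose that (C1)--(C4) hold, $\lambda \to 0$, $n\lambda^{1/(2r)} \to \infty$ and $\liminf_{n} m \lambda^{1/(2r)} > 0$. Then any sequence of minimizers of $L_n$ satisfies
\begin{equation*}
\|\widehat{\mu}_n - \mu\|_{r,\lambda}^2 = O_P\left(n^{-1} + m^{-2r} + \lambda\right).
\end{equation*}
\end{theorem}

If $m \to \infty$, the choice $\lambda \asymp n^{-1} + m^{-2r}$ is admissible for every $r \geq 1$ and gives the minimax rate $n^{-1} + m^{-2r}$. By comparison, for $r=1$ condition \eqref{eq:KV} forces $\lambda \gg n^{-8/11}$, so that the resulting bound cannot reach the parametric rate.

Note that (C4) does not make the grid asymptotically uniform. For $T_j = j^2/(m+1)^2$ it holds with $c=2$, yet $m^{-1}\sum_j T_j^2 \to 1/5$ while $\int_0^1 t^2 dt = 1/3$. The two-sided quadrature bound in Lemma 2 of KV therefore needs more than (C4). Our proof does not use such a bound and covers every grid allowed by (C4).

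\subsection{Independent design}

In the independent design each curve has its own random sampling points.

\begin{itemize}
\item[(C5)] The $T_{ij}$ are independent and uniformly distributed on $[0,1]$, and the family $\mathcal{T} = \{T_{ij}\}$ is independent of the error processes.
\end{itemize}

This is (B6) of KV. Their (B4) and (B5) assume $\E\{\|\psi(\epsilon_1)\|_2^2\} < \infty$ and state the remaining conditions on the score conditionally on $\mathcal{T}$. Under (C5), the conditional expectation of a function $\varphi(\epsilon_{ij})$ is the map $t \mapsto \E\{\varphi(\epsilon_1(t))\}$ evaluated at $T_{ij}$. All of (C3) follows immediately, except for the lower bound by $\delta$. For this, (B5) provides
\begin{equation*}
\sup_{i,j} \left| \E\{\psi(\epsilon_{ij}+u) \,|\, \mathcal{T}\} - \delta_{ij} u \right| = o_P(u) \quad \text{as } u \to 0, \qquad 2\delta := \inf_{i,j} \delta_{ij} > 0.
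\end{equation*}
Let $N_u$ be the set of $t$ at which the lower bound fails. For small $u \neq 0$, with probability at least $1/2$ no sampling point falls in $N_u$. Hence $(1-\nu(N_u))^n \geq 1/2$ for all large $n$, and $\nu(N_u) = 0$. As $m \geq 1$, the next result therefore contains Theorem 2 of KV.

\begin{theorem}
\label{thm2}
Suppose that (C1)--(C3) and (C5) hold, $\lambda \to 0$, $n\lambda^{1/(2r)} \to \infty$ and $nm\lambda^{1/r} \to \infty$. Then any sequence of minimizers of $L_n$ satisfies
\begin{equation*}
\|\widehat{\mu}_n - \mu\|_{r,\lambda}^2 = O_P\left( (nm\lambda^{1/(2r)})^{-1} + \lambda + n^{-1} \right).
\end{equation*}
\end{theorem}

The choice $\lambda \asymp (nm)^{-2r/(2r+1)} + n^{-1}$ is admissible for every $r \geq 1$ and all $m_i$, and gives the minimax rate $(nm)^{-2r/(2r+1)} + n^{-1}$. Taking $b = \lambda^{1/(2r)}$ in Proposition~\ref{prop} also recovers the two corollaries of KV.

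\begin{cor}
In the setting of either theorem, let $C_n$ denote the rate stated there. Then $\|\widehat{\mu}_n^{(s)} - \mu^{(s)}\|_2^2 = O_P(\lambda^{-s/r} C_n)$ for $s = 0, \ldots, r$, and $\|\widehat{\mu}_n - \mu\|_{\infty}^2 = O_P(\lambda^{-1/(2r)} C_n)$.
\end{cor}

\section{Concluding remarks}

The proof gives a direct reading of the two rates. With $K$ cells, the stochastic error is of order $K/(nm) + 1/n$, where the first term comes from the individual measurements and the second from the variation between curves. The common design corresponds to $K = m$ and the independent design to $K \asymp \lambda^{-1/(2r)}$.

Because the remainder is only bounded from below, the argument does not yield a Bahadur representation or a limit distribution. It also controls the oscillation of a function on a cell by the $\mathcal{L}^2$-norm of its first derivative, which is particular to one dimension. The multidimensional results of \citet{KNC:2026} would require a further argument.

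\section{Appendix: Proofs}

Throughout, $C$ denotes a positive constant that does not depend on $n$ or $g$ and may differ between occurrences.

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $g = p + R$, where $p$ is the Taylor polynomial of $g$ at $0$ of degree at most $r-1$. Since $R, \ldots, R^{(r-1)}$ vanish at $0$, we have $\|R\|_2 \leq \|R'\|_2 \leq \ldots \leq \|R^{(r)}\|_2 = \|g^{(r)}\|_2$. Moreover $\|p^{(s)}\|_2 \leq C\|p\|_2$, because these polynomials form a finite-dimensional space. The triangle inequality now gives (a) for $b=1$. For general $b$, divide $[0,1]$ into $\lceil 1/b \rceil$ equal intervals, whose length lies in $[b/2, b]$, rescale the case $b=1$ to each of them, and sum.

Averaging $g(x)^2 \leq g(y)^2 + 2\|g\|_2\|g'\|_2$ over $y$ gives $b\|g\|_{\infty}^2 \leq 2\|g\|_2^2 + b^2\|g'\|_2^2$. Hence (b) follows from (a), after enlarging $A$.
\end{proof}

From now on we work under the assumptions of either theorem, take $n$ large and put $h = \lambda^{1/(2r)}$. We partition $[0,1]$ into intervals $I_1, \ldots, I_K$, called cells, each containing its left endpoint $s_k$. In the common design we take $K=m$ and cut at $T_2, \ldots, T_m$. In the independent design we take $K = \lceil 1/h \rceil$ cells of equal length. In both cases there is a constant $a \geq 1$ such that
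\begin{equation}
\label{eq:cells}
\nu(I_k) = 1/K, \qquad |I_k| \leq a/K, \qquad 1/K \leq ah,
\end{equation}
where $|I_k|$ is the length of $I_k$.

For $g \in \Sob$, let $u_k = u_k(g)$ be the value of least modulus that $g$ takes on the closure of $I_k$. By the intermediate value theorem,
\begin{equation}
\label{eq:between}
u_k \text{ lies between } 0 \text{ and } g(t) \text{ for every } t \in I_k.
\end{equation}
Define
\begin{equation*}
Q(g) = \frac{1}{K} \sum_{k=1}^K u_k^2 + \lambda \|g^{(r)}\|_2^2, \qquad H(g) = \frac{1}{K} \sum_{k=1}^K \sup_{I_k} g^2 + \frac{\|g'\|_2^2}{K^2}.
\end{equation*}
The first lemma, a variant of the usual sampling inequalities of spline theory, says that only a constant is lost in passing from $g$ to the numbers $u_k$.

\begin{lemma}
\label{lem1}
For all large $n$ and all $g \in \Sob$, $H(g) + \|g\|_{r,\lambda}^2 \leq C Q(g)$.
\end{lemma}

\begin{proof}
The Schwarz inequality gives $\sup_{I_k} g^2 \leq 2u_k^2 + 2|I_k| \int_{I_k} |g'|^2$. By \eqref{eq:cells}, therefore,
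\begin{equation*}
H(g) \leq 2Q(g) + 3aK^{-2}\|g'\|_2^2, \qquad \text{and also} \qquad \|g\|_2^2 \leq aH(g).
\end{equation*}
Put $B = a(6A)^{1/2}$ and apply Proposition~\ref{prop}(a) with $s=1$ and $b = B/K$, noting that $b \leq aBh \leq 1$ for large $n$. This yields
\begin{equation*}
3aK^{-2}\|g'\|_2^2 \leq \frac{3aA}{B^2} \left\{ aH(g) + (aB)^{2r} \lambda \|g^{(r)}\|_2^2 \right\} \leq \frac{H(g)}{2} + CQ(g).
\end{equation*}
Hence $H(g) \leq CQ(g)$, and $\|g\|_{r,\lambda}^2 \leq aH(g) + Q(g) \leq CQ(g)$.
\end{proof}

For a measurable function $\phi(t,e)$, write
\begin{equation*}
\Pn \phi = \frac{1}{n} \sum_{i=1}^n \frac{1}{m_i} \sum_{j=1}^{m_i} \phi(T_{ij}, \epsilon_{ij}), \qquad \mathbb{P}\phi = \E\{\Pn \phi\} = \int \E\{\phi(t, \epsilon_1(t))\}\, d\nu(t),
\end{equation*}
and put $V_n = K/(nm) + 1/n$. The second lemma is the usual decomposition of the variance within and between curves.

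\begin{lemma}
\label{lem2}
If $\mathbb{P}\phi^2 < \infty$ and $\phi(t,e) = 0$ for $t \notin I_k$, then $\Var(\Pn\phi) \leq K^{-1} V_n\, \mathbb{P}\phi^2$.
\end{lemma}

\begin{proof}
In the common design $\Pn\phi = (nm)^{-1}\sum_i \phi(T_k, \epsilon_{ik})$, whose variance is at most $(nm^2)^{-1}\E\{\phi(T_k,\epsilon_{1k})^2\} = \mathbb{P}\phi^2/(nm)$.

In the independent design, condition on the error processes. All summands of $\Pn\phi$ are then independent, so the expected conditional variance is at most $\sum_i (n^2m_i)^{-1}\mathbb{P}\phi^2 = \mathbb{P}\phi^2/(nm)$. The conditional mean is $n^{-1}\sum_i \int_{I_k} \phi(t,\epsilon_i(t))\,dt$. By (C2) and the Schwarz inequality, its variance is at most $\mathbb{P}\phi^2/(nK)$. Adding the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
Let $G(g) = L_n(\mu - g) - L_n(\mu)$. We first find a constant $\gamma>0$ and a random variable $Z \geq 0$, not depending on $g$, such that
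\begin{equation}
\label{eq:main}
G(g) \geq \gamma Q(g) - Z \quad \text{whenever } \|g\|_{\infty} \leq \kappa, \qquad \E\{Z\} \leq C(V_n + \lambda).
\end{equation}
Let $J(x)$ be the closed interval with endpoints $0$ and $x$. Since $\psi$ is nondecreasing,
\begin{equation*}
\rho(e+x) - \rho(e) = \psi(e)x + \int_{J(x)} |\psi(e+u) - \psi(e)|\, du
\end{equation*}
for either sign of $x$. Accordingly $G = G_1 + G_2 + G_3$, where
\begin{align}
G_1(g) &= \Pn\{\psi(e) g(t)\}, \qquad G_2(g) = \Pn \int_{J(g(t))} |\psi(e+u) - \psi(e)|\,du, \nonumber \\
G_3(g) &= \lambda\|g^{(r)}\|_2^2 - 2\lambda \langle \mu^{(r)}, g^{(r)} \rangle_2 \geq \frac{\lambda}{2}\|g^{(r)}\|_2^2 - 2\lambda\|\mu^{(r)}\|_2^2. \label{eq:G3}
\end{align}

\medskip\noindent\emph{The linear term.}
For $s \in I_k$ put $W(s) = \Pn\{\psi(e)\mathbf{1}(t \in I_k,\ t \geq s)\}$. Writing $g(t) = g(s_k) + \int_{s_k}^t g'$ on $I_k$ and using the Schwarz inequality and Lemma~\ref{lem1}, we obtain
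\begin{equation}
\label{eq:G1}
|G_1(g)| = \left| \sum_{k=1}^K g(s_k)W(s_k) + \int_0^1 g'(s)W(s)\,ds \right| \leq \{H(g)Z_1\}^{1/2} \leq \{CQ(g)Z_1\}^{1/2},
\end{equation}
where $Z_1 = K\sum_k W(s_k)^2 + K^2\|W\|_2^2$. Let $\sigma_k^2 = \mathbb{P}\{\psi(e)^2\mathbf{1}(t \in I_k)\}$. By (C3), $W(s)$ is centred and $\sum_k \sigma_k^2 \leq M$. Lemma~\ref{lem2} gives $\E\{W(s)^2\} \leq V_n\sigma_k^2/K$ for $s \in I_k$, and so $\E\{Z_1\} \leq (1+a)MV_n$ by \eqref{eq:cells}.

\medskip\noindent\emph{The remainder.}
By \eqref{eq:between}, $J(u_k) \subset J(g(t))$ for all $t \in I_k$. The integrand of $G_2$ is nonnegative, whence
\begin{equation}
\label{eq:reduce}
G_2(g) \geq \sum_{k=1}^K \int_{J(u_k)} D_k(u)\,du, \qquad D_k(u) = \Pn\{|\psi(e+u) - \psi(e)|\mathbf{1}(t \in I_k)\}.
\end{equation}
The random functions $D_k$ do not depend on $g$. Let $0<|u| \leq \kappa$ and put $\Delta_k(u) = D_k(u) - \E\{D_k(u)\}$. Since $\psi(e+u) - \psi(e)$ does not change sign as $e$ varies, (C3) and Lemma~\ref{lem2} give
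\begin{equation*}
\E\{D_k(u)\} \geq \frac{\delta|u|}{K}, \qquad \E\{\Delta_k(u)^2\} \leq \frac{MV_n|u|}{K^2}.
\end{equation*}
The inequality $|x| \leq y/2 + x^2/(2y)$, with $x = \Delta_k(u)$ and $y = \delta|u|/K$, now shows that
\begin{equation}
\label{eq:pointwise}
D_k(u) \geq \frac{\delta|u|}{2K} - \frac{K\Delta_k(u)^2}{2\delta|u|}.
\end{equation}
If $\|g\|_{\infty} \leq \kappa$, then $J(u_k) \subset [-\kappa,\kappa]$, and inserting \eqref{eq:pointwise} into \eqref{eq:reduce} yields
\begin{equation}
\label{eq:G2}
G_2(g) \geq \frac{\delta}{4K}\sum_{k=1}^K u_k^2 - Z_2, \qquad Z_2 = \frac{K}{2\delta}\sum_{k=1}^K \int_{-\kappa}^{\kappa} \frac{\Delta_k(u)^2}{|u|}\,du.
\end{equation}
The factor $|u|$ in the variance bound cancels the denominator, so that $\E\{Z_2\} \leq \kappa MV_n/\delta$ by Tonelli's theorem.

Put $\gamma = \min(\delta/8, 1/4)$. Combining \eqref{eq:G3}, \eqref{eq:G1} and \eqref{eq:G2}, we find for $\|g\|_{\infty} \leq \kappa$ that
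\begin{equation*}
G(g) \geq 2\gamma Q(g) - \{CQ(g)Z_1\}^{1/2} - Z_2 - 2\lambda\|\mu^{(r)}\|_2^2 \geq \gamma Q(g) - Z,
\end{equation*}
with $Z = CZ_1/(4\gamma) + Z_2 + 2\lambda\|\mu^{(r)}\|_2^2$. This proves \eqref{eq:main}.

\medskip\noindent\emph{Localization.}
By Proposition~\ref{prop}(b) with $b=h$ and Lemma~\ref{lem1}, there is a constant $\eta>0$ such that $Q(g) \leq \eta h$ implies $\|g\|_{\infty} \leq \kappa$. Let $\widehat{g} = \mu - \widehat{\mu}_n$. As $G$ is convex, $G(0)=0$ and $G(\widehat{g}) \leq 0$, we have $G(\theta\widehat{g}) \leq 0$ for all $\theta \in [0,1]$.

Suppose that $Z < \gamma\eta h$. If $Q(\widehat{g}) > \eta h$, then $Q(\theta\widehat{g}) = \theta^2Q(\widehat{g}) = \eta h$ for some $\theta \in (0,1)$, and \eqref{eq:main} gives the contradiction $G(\theta\widehat{g}) \geq \gamma\eta h - Z > 0$. Hence $Q(\widehat{g}) \leq \eta h$, so \eqref{eq:main} applies to $\widehat{g}$ itself and gives $Q(\widehat{g}) \leq Z/\gamma$. By Lemma~\ref{lem1}, every minimizer thus satisfies
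\begin{equation*}
\|\widehat{\mu}_n - \mu\|_{r,\lambda}^2 \leq CZ \quad \text{on the event } \{Z < \gamma\eta h\}.
\end{equation*}

By Markov's inequality, $Z = O_P(V_n + \lambda)$. In the common design $V_n = 2/n$, and in the independent design $V_n \leq 2/(nmh) + 1/n$. Since $\lambda/h = h^{2r-1} \to 0$, the limit conditions of either theorem give $(V_n + \lambda)/h \to 0$. The above event therefore has probability tending to one, and $\|\widehat{\mu}_n - \mu\|_{r,\lambda}^2 = O_P(V_n + \lambda)$. Both theorems follow.
\end{proof}

\end{document}
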